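# Predicting Effort Collapse under GenAI Is NP-Hard, Even for a Fixed Team

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taitler and Ben-Porat showed that very weak Generative AI (GenAI) can make workers stop exerting effort, and that choosing whom to replace with GenAI is NP-hard. They evaluate a team at the greatest equilibrium of a supermodular effort game, reached by best-response dynamics. We show that this evaluation is already intractable. Fix a small $\varepsilon>0$ and take a team that exerts full effort without GenAI. It is NP-hard to tell whether, with GenAI, every effort in the greatest equilibrium is at least $1-\varepsilon$, or zero effort is the only equilibrium. This holds with pairwise interactions of bounded bandwidth, and with GenAI that changes contributions by at most $\varepsilon$. Contributions and costs are explicit polynomials of degree at most four, within $\varepsilon$ of a linear-quadratic game that one linear program solves. For pairwise teams of $N$ such workers and inputs of polynomial length, we also determine the worst-case cost of evaluation: $2^{\Theta(N)}$ time under the Exponential Time Hypothesis, and $2^{2^{\Theta(N)}}$ rounds of best responses unconditionally. Finally, the manager's problem is inapproximable even when hiring everyone or hiring no one is nearly optimal. All our lower bounds concern exact equilibria.

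## 1 Introduction

A tool that helps each worker can still hurt a team. When GenAI lowers the return to one worker's effort, that worker does less, and colleagues whose work complements hers follow. A manager who is about to introduce such a tool would like to know where this process ends.

Taitler and Ben-Porat [21] model this setting as a two-stage game. A manager selects a coalition of workers and replaces the rest with GenAI. The selected workers then play the greatest, or *dominant*, equilibrium of an effort game. The authors show that arbitrarily weak GenAI can take a worker from full effort to none. They also prove that selecting the coalition is NP-hard, and give algorithms for linear and almost-linear shared benefits.

Their hardness result comes entirely from the choice among coalitions. For a given coalition, they obtain the dominant equilibrium by best-response dynamics, and the revised version of their paper leaves the cost of this step as an unspecified term in the running time. This leaves two questions. Can a manager predict whether a given team will collapse? And can the algorithms be extended to interacting workers when only a few coalitions are worth considering?

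**Our contribution.** Unless P = NP, both answers are negative, even for games arbitrarily close to linear-quadratic ones. We consider pairwise interactions, contributions of degree at most three, costs of degree at most four, and utilities that are strictly concave in own effort.

We first show that distinguishing almost full effort from total collapse is NP-hard (Theorem 3.2). This holds even if the workers stand in a line and each interacts only with those within a constant distance. The proof shows how to make a team's incentives follow the sign of a univariate arithmetic circuit, which gives control over all of its equilibria (Theorem 3.4).

We then give bounds that match up to constants in the top exponent. Under the Exponential Time Hypothesis (ETH), evaluating one team takes $2^{\Theta(N)}$ time, up to factors polynomial in the input length (Theorem 4.1). On inputs of polynomial length, best-response dynamics takes $2^{2^{\Theta(N)}}$ rounds in the worst case, even with a unique equilibrium (Theorem 4.2). Finally, it is NP-hard for the manager to secure even an exponentially small fraction of the optimal utility, although one of two known coalitions is nearly optimal (Theorem 5.1).

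The gaps in effort are large, but the incentives that create them are doubly exponentially small. The lower bounds therefore apply to exact equilibria, the solution concept of [21].

### 1.1 Related Work

The closest earlier results concern general supermodular games. Etessami, Papadimitriou, Rubinstein and Yannakakis [10] show that finding the greatest equilibrium is NP-hard, and Dang, Qi and Ye [6] show that uniqueness is coNP-hard. In both, strategies form an exponentially large grid and the game is given by a Boolean circuit or a program, so a single best response can test a truth assignment. Batziou et al. [4] prove cryptographic hardness of finding any Tarski fixed point on a grid. In our games, each player is described by a constant number of coefficients and solves a concave problem in one variable. We know of no earlier NP-hardness result for the greatest equilibrium of such a game.

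In other structured models, the best equilibrium is easy to compute. Examples include financial clearing [8], data exchange [13], and fixed contracts with supermodular rewards [12]. Optimal supermodular contracts are inapproximable [7], but that difficulty lies in choosing among exponentially many teams.

We borrow several ideas. Encoding satisfiability in a succinct univariate polynomial goes back to Plaisted [18], with real versions in [5, 17]. Lemma A.1 is a variant with linear size and a constant gap. Computing at a doubly exponentially small scale is common in reductions over the reals [16]. Hiding arbitrary behavior inside a monotone system is in the spirit of Smale [20]. Our passage to pairwise interactions uses polarization and Legendre duality.

For polynomial systems with nonnegative coefficients and no symmetry, approximating the least fixed point is PosSLP-hard [11], and iteration can be very slow [9]. Fictitious play can take doubly exponential time in potential games [3]. Ahmadi and Zhang [1] study the divide between cubics and quartics for local optima.

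## 2 Model

We recall the Managed Shared Benefit game of [21]. There is a manager, called Principal, and a set $\mathcal N$ of $N$ players. Player $i$ chooses an effort $e_i\in[0,1]$ at an increasing cost $c_i(e_i)$. She contributes $s_i(e_i,g_i)\ge0$, where $g_i\in\{0,1\}$ indicates GenAI usage and $s_i$ is nondecreasing in both arguments. The shared benefit $F$ is a multilinear polynomial in the contributions, with nonnegative coefficients.

**Utilities.** Principal selects a coalition $\mathcal C$. The contribution of each $i\notin\mathcal C$ is replaced by $s_i(0,1)$, and $f(\mathbf e,\mathbf g,\mathcal C)$ denotes the resulting value of $F$. With fixed shares $\theta_i>0$, the players and Principal receive
$$U_i=\mathbb 1_{\{i\in\mathcal C\}}\,\theta_i f-c_i(e_i),\qquad W=\Big(1-\sum_{i\in\mathcal C}\theta_i\Big)f .$$
For fixed $\mathbf g$ and $\mathcal C$, the effort game is supermodular. It therefore has a greatest pure Nash equilibrium (PNE) [22], the dominant equilibrium $\sigma^\star(\mathbf g,\mathcal C)$. We write $\mathrm{OPT}=\max_{\mathcal C}W(\sigma^\star(\mathbf 1,\mathcal C),\mathbf 1,\mathcal C)$.

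### 2.1 Polynomial and mild games

**Definition 2.1.** A game is *polynomial* if:

- $F$ has degree at most two;
- each $s_i(\cdot,g)$ is a polynomial of degree at most three;
- each $c_i$ is a polynomial of degree at most four, convex and strictly increasing on $[0,1]$;
- each $U_i$ is strictly concave in $e_i$, for all $\mathbf g$ and $\mathcal C$.

The input lists the shares and the nonzero coefficients, all rational.

**Definition 2.2.** A polynomial game is *$\varepsilon$-mild* if:

1. There are $k_i>0$ such that, in each of the polynomials $s_i(e,g)-e$ and $c_i(e)/(\theta_ik_i)-e^2/2$, the absolute values of the coefficients sum to at most $\varepsilon$.
2. GenAI is weak: $s_i(e,1)-s_i(e,0)\le\varepsilon$ for all $i$ and $e$.
3. Without GenAI, everyone exerts full effort: $\sigma^\star(\mathbf 0,\mathcal N)=\mathbf 1$.

### 2.2 Example

Take two players with $\theta_i=1/4$, $F=4s_1s_2$ and $c_i(e)=e^2/2$. Let $s_2(e,g)=e$ and $s_1(e,g)=e+\eta g\,e(1-e)$, for a small $\eta>0$. Without GenAI, every profile $(x,x)$ is an equilibrium, so the dominant one is $(1,1)$.

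With GenAI, player 2 answers effort $x$ with $s_1(x,1)$. Player 1's marginal utility is then
$$\eta x\,\big[\,2-3x+\eta(1-x)(1-2x)\,\big].$$
The dominant equilibrium thus has $x\approx2/3$, however small $\eta$ is. The unperturbed game has a line of equilibria, and the sign of a tiny perturbation selects a point on it. We will replace the bracket with the output of a circuit.

### 2.3 Further Notation

Throughout, $\varepsilon\in(0,1/10]$ is a fixed rational and $B$ is the input length. The *interaction graph* joins $i$ and $j$ when $s_is_j$ appears in $F$. It has *bandwidth* at most $b$ if the players can be numbered so that $|i-j|\le b$ on every edge.

Unless stated otherwise, $\mathbf g=\mathbf 1$ and $\mathcal C=\mathcal N$. In a polynomial game, the joint best-response map $\mathrm{BR}$ is single-valued, continuous and nondecreasing. Hence, if $\mathbf e\le\mathrm{BR}(\mathbf e)$, the iterates of $\mathbf e$ increase to a PNE, and so $\mathbf e\le\sigma^\star$.

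## 3 Predicting GenAI's Effect on Effort

In this section the coalition is fixed, and the only task is to predict the players' efforts.

### 3.1 Work or collapse

The exactly linear-quadratic case is easy, by the argument of Eisenberg and Noe [8].

**Observation 3.1.** If $F$ has degree at most two, $s_i(e,g)=e$ and $c_i(e)=\theta_ik_ie^2/2$, then $\sigma^\star$ is the solution of a linear program.

Indeed, $\mathrm{BR}_i(\mathbf e)=\min\{1,\partial_iF(\mathbf e)/k_i\}$. So $\sigma^\star$ maximizes $\sum_ie_i$ subject to $0\le e_i\le1$ and $k_ie_i\le\partial_iF(\mathbf e)$. Our main result is that tractability is lost at any positive distance from this case.

**Theorem 3.2.** Given an $\varepsilon$-mild game, it is NP-hard to distinguish between the following cases.

- **Work:** $\sigma^\star_i(\mathbf 1,\mathcal N)\ge1-\varepsilon$ for every player $i$.
- **Collapse:** with GenAI, $\mathbf 0$ is the only PNE, and its shared benefit is zero.

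This holds with equal shares and with bandwidth bounded by an absolute constant.

The reduction needs no large numbers. The functions $s_i$ and $c_i/\theta_i$, and the coefficients of $F$, come from a finite list that depends only on $\varepsilon$.

The price of generativity (PoG) is the equilibrium shared benefit without GenAI divided by that with GenAI. It is unbounded [21], and we can add that it is hard to estimate.

**Corollary 3.3.** For the grand coalition of an $\varepsilon$-mild game, it is NP-hard to distinguish $\mathrm{PoG}\le1+3\varepsilon$ from $\mathrm{PoG}=\infty$.

### 3.2 Teams that evaluate circuits

A *circuit* of size $L\ge1$ is a sequence of polynomials $v_0=x,v_1,\dots,v_L$ with
$$v_t=w_{t0}+w_{t1}v_a+w_{t2}v_b+w_{t3}v_av_b .$$
Here $a=a(t)$ and $b=b(t)$ are smaller than $t$ and may be equal, and the coefficients are rationals in $[-4,4]$. The output is $q=v_L$. The circuit has *fan-out* at most $\Delta$ if each $v_s$ is read by at most $\Delta$ gates. Copy gates reduce the fan-out to two while increasing the size by a constant factor.

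**Theorem 3.4.** Fix $\Delta\ge1$. Take a circuit of size $L$ and fan-out at most $\Delta$, with $|q|\le1$ on $[0,1]$. In polynomial time, one can construct an $\varepsilon$-mild game with $\Theta(L)$ players, any desired positive shares, and an interaction graph of bounded degree. It has a player $0$, the *leader*, such that:

1. For each $x\in[0,1]$, there is exactly one profile $\mathbf e(x)$ in which the leader exerts $x$ and all other players best respond. It is nondecreasing in $x$, and its entries lie in $[(1-\varepsilon/2)x,\,x]$.
2. The leader's marginal utility at $\mathbf e(x)$ is $\theta_0\Psi'(x)$, where $\Psi$ is real analytic and $\Psi'(0)=0$. For $x>0$,
$$\Psi'(x)=\kappa(x)\big(q(x)+E(x)\big),\qquad 0<\kappa(x)\le2^{-2^L},\qquad |E(x)|\le\tfrac18 .$$
If $q$ is constant, then $|E(x)|\le2^{-2^L}$.

**Proof sketch of Theorem 3.4.** Start from a linear-quadratic game in which every constant profile is an equilibrium. Give each gate three players, and store its value in their deviations from their mean effort. These deviations are tiny, so they can oscillate while every effort increases with $x$. A small quartic perturbation of the potential enforces the gates and leaves an exact curve of equilibria.

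A second perturbation makes the potential along this curve roughly proportional to $x^{3M}q(x)$, with $M$ exponentially large. Its derivative has the sign of $q+xq'/(3M)$, which is close to $q$.

These perturbations are not pairwise and have negative coefficients, so the model does not allow them directly. We write them as sums of univariate polynomials in averages of efforts. Each summand is then produced exactly by the best response of one additional player. ∎

## 4 Finding the Dominant Equilibrium

We now determine the cost of evaluating a team, first for arbitrary algorithms and then for best-response dynamics.

### 4.1 Running time

PosSLP is the problem of deciding whether an integer, computed from $1$ by a given sequence of additions, subtractions and multiplications, is positive [2]. It is not known to be in NP.

**Theorem 4.1.**

1. In a polynomial game, whether $\sigma_i^\star\ge\tau$ and whether $\mathrm{OPT}\ge\tau$, for a given rational $\tau$, can be decided in time $2^{O(N)}\mathrm{poly}(B)$.
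2. Under ETH, Work and Collapse cannot be distinguished in time $2^{o(N)}\mathrm{poly}(B)$, even in $\varepsilon$-mild games whose interaction graph has bounded degree.
3. Distinguishing them in these games is also PosSLP-hard.

So, under ETH, evaluating one coalition costs as much as searching over all of them, up to the constant in the exponent.

### 4.2 Best-response dynamics

Best responses from full effort converge to $\sigma^\star$. They can be exponentially slower than the algorithm above.

**Theorem 4.2.** In a polynomial game, simultaneous best responses from $\mathbf 1$ come within $\varepsilon$ of $\sigma^\star$ in every coordinate after $2^{B\cdot2^{O(N)}}$ rounds.

Conversely, for infinitely many $N$, there is an $\varepsilon$-mild game with $B=O(N\log N)$ whose only PNE with GenAI is $\mathbf 0$, and in which best responses from $\mathbf 1$ keep every effort at least $1-\varepsilon$ for $2^{2^{\Omega(N)}}$ rounds. This holds whichever players update in each round.

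### 4.3 The role of degree four

The effort game has the weighted potential $P(\mathbf e)=f(\mathbf e)-\sum_ic_i(e_i)/\theta_i$. Call a PNE a *peak* if it is a strict local maximum of $P$ on $[0,1]^N$. Our construction can place exponentially many peaks along one increasing path. Four is the smallest degree at which this is possible.

**Proposition 4.3.** If $P$ is a polynomial of total degree at most three, then every coordinatewise increasing chain of distinct peaks has at most $2N+1$ elements. There are $\varepsilon$-mild games in which $P$ has degree four and such a chain has $2^{\Omega(N)}$ elements.

## 5 Finding the Optimal Coalition

We return to Principal's problem. Its difficulty persists when the choice is between keeping the whole team and replacing all of it.

**Theorem 5.1.** Fix an integer $K\ge1$ and let $\lambda=2^{-N^K}$. In $\varepsilon$-mild games of bounded bandwidth, it is NP-hard to find a coalition that gives Principal at least $\lambda\cdot\mathrm{OPT}$. This holds under the promise that $\emptyset$ or $\mathcal N$ gives at least $(1-\lambda)\mathrm{OPT}$.

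In addition, deciding whether $\mathrm{OPT}>0$ in $\varepsilon$-mild games is both NP-hard and PosSLP-hard.

The first version of [21] calls Principal's problem NP-complete, while the revision claims NP-hardness. By Theorem 5.1, proving membership in NP for polynomial games would put PosSLP in NP.

## 6 Discussion and Future Work

Supermodularity guarantees that the dominant equilibrium exists and that best responses approach it. It does not make that equilibrium efficiently computable, even when each worker is simple and has few colleagues.

Three questions remain. The first concerns precision. Within $N/\tau$ rounds, best responses from $\mathbf 1$ reach a profile above $\sigma^\star$ from which no player moves by more than $\tau$. Our results do not say whether such a profile can be found in time polynomial in $B$ and $\log(1/\tau)$. Second, Proposition 4.3 limits cubic potentials but gives no algorithm for them. Third, our bandwidth bound is a large constant, and we have not tried to find the simplest interaction graphs on which hardness holds.

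## A Proofs Omitted From Section 3

### A.1 Proof of Theorem 3.4

Constants in $O(\cdot)$ depend only on $\Delta$. Let $\delta$ be $\varepsilon$ divided by a sufficiently large integer that depends only on $\Delta$.

**Step 1: A quartic function that runs the circuit.** Append $L+4$ gates $v_t=v_{t-1}$, each with $a=b=t-1$, and let $T=2L+4$. Define $M_0=1$, $M_t=M_a+M_b$ and $M=M_T$. Then $\deg q\le M_L\le2^L$ and $M=2^{L+4}M_L$.

By Markov's inequality, a polynomial of degree $n$ bounded by $1$ on $[0,1]$ has derivative bounded by $2n^2$ there. Hence
$$z(x):=xq'(x)/M\quad\text{satisfies}\quad|z(x)|\le1/8. \tag{1}$$

The *core players* are the leader and one *cell* of three players for each $t=0,\dots,T$. Write $u$ for their efforts and $x$ for the leader's effort. Let $m_t$ be the mean effort in cell $t$, and let $d_t$ be the vector of deviations from that mean. Thus $d_t$ lies in $H=\{y\in\mathbb R^3:y_1+y_2+y_3=0\}$.

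*Block* $0$ consists of the leader and cell $0$. For $t\ge1$, block $t$ consists of cells $a(t)$, $b(t)$ and $t$. Write $s\sim t$ for an unordered pair of distinct cells that share a block. This graph is connected. Each cell lies in at most $\Delta+1$ blocks and has at most $2\Delta+2$ neighbors, counting the leader. Put $\omega=1/(\Delta+1)$.

Let $G_0(x)=(x,x^2,-x-x^2)$. For $t\ge1$, let $G_t(y,y')$ be the bilinear map into $H$ whose first two coordinates are
$$y_1y_1'\qquad\text{and}\qquad w_{t0}y_1y'_1+w_{t1}y_2y'_1+w_{t2}y_1y'_2+w_{t3}y_2y'_2 .$$
It satisfies
$$\|\delta G_t(y,y')\|_\infty\le17\delta\|y\|_\infty\|y'\|_\infty\le\tfrac14\|y\|_\infty\|y'\|_\infty. \tag{2}$$
Define
$$J(x,d)=-\tfrac12\|d_0-\delta G_0(x)\|_2^2-\tfrac12\sum_{t=1}^T\|d_t-\delta G_t(d_a,d_b)\|_2^2+\delta\,d_{T,1}^2\,d_{T,2},$$
$$\Phi_\delta(u)=-\frac\omega2\big(m_0-(1-3\delta)x\big)^2-\frac\omega2\sum_{s\sim t}(m_s-m_t)^2+J(x,d).$$
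By induction on $t$, all the squared norms in $J$ vanish at
$$d_t^\circ(x)=h_t\cdot(1,\;v_t,\;-1-v_t),\qquad h_t=\delta^{2M_t-1}x^{M_t}.$$
Since $\|d^\circ_0\|_\infty\le2\delta x$, inequality (2) gives $\|d_t^\circ\|_\infty\le2\delta x$ for all $t$. Write $h=h_T$, and note that $h\le\delta^Mx$.

**Step 2: Maximizing with $x$ fixed.** Let $D=\{d\in H^{T+1}:\|d\|_\infty\le1\}$. This set contains the deviations of every effort profile. On $D$, the Hessian of $J(x,\cdot)$ is $-I$ plus a symmetric matrix with $O(1)$ nonzero entries per row, each of size $O(\delta)$. So $J(x,\cdot)$ is $\frac12$-strongly concave, and has a unique maximizer $d^*=d^*(x)$ in $D$.

At $d^\circ$, only the last term of $J$ contributes to the gradient. Since $|q|\le1$, we get $\|\nabla_dJ(x,d^\circ)\|_2\le3\delta h^2$. Strong concavity and the optimality of $d^*$ give
$$\tfrac12\|d^*-d^\circ\|_2^2\le\nabla_dJ(x,d^\circ)\cdot(d^*-d^\circ).$$
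Therefore
$$\|d^*-d^\circ\|_2\le6\delta h^2\le h^2,\qquad\|d^*\|_\infty\le3\delta x. \tag{3}$$
In particular, $d^*$ lies in the relative interior of $D$. By the implicit function theorem, it is real analytic in $x$.

The remaining part of $\Phi_\delta$ is strictly concave in the means, because the graph of cells is connected. It is maximized when every $m_t$ equals $(1-3\delta)x$. By (3), the efforts with these means and with deviations $d^*$ lie in $[(1-6\delta)x,x]$, so they are feasible.

Thus, for fixed $x$, the function $\Phi_\delta$ is strictly concave in the other core efforts. Call its maximizer $u(x)$. The maximum value is $\Psi(x):=J(x,d^*(x))$, and
$$\frac{\partial\Phi_\delta}{\partial x}(u(x))=\partial_xJ(x,d^*)=\Psi'(x). \tag{4}$$

**Step 3: The derivative of $\Psi$.** Define $\xi\in H^{T+1}$ by
$$\xi_0=\delta G_0'(x),\qquad\xi_t=\delta G_t(\xi_a,d_b^*)+\delta G_t(d_a^*,\xi_b).$$
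At $(x,d^*)$, each vector inside a squared norm of $J$ has derivative zero in the direction $(1,\xi)$. Also, $J$ has derivative zero in the direction $(0,\xi)$, since $d^*$ is an interior maximizer. Hence
$$\Psi'(x)=\delta\big(2d^*_{T,1}d^*_{T,2}\,\xi_{T,1}+(d^*_{T,1})^2\,\xi_{T,2}\big). \tag{5}$$
At $x=0$ we have $d^*=0$, so $\Psi'(0)=0$.

Now let $x>0$. The derivative $\xi^\circ$ of $d^\circ(x)$ satisfies the same recursion with $d^\circ$ in place of $d^*$. By (2) and induction, $\|\xi_t^\circ\|_\infty\le1$. We have $\xi_0=\xi_0^\circ$, and for $t\ge1$,
$$\xi_t-\xi_t^\circ=\delta G_t(\xi_a-\xi_a^\circ,d_b^*)+\delta G_t(\xi_a^\circ,d_b^*-d_b^\circ)+\delta G_t(d_a^*,\xi_b-\xi_b^\circ)+\delta G_t(d_a^*-d_a^\circ,\xi_b^\circ).$$
By (2), (3) and induction, each of the four terms has norm at most $h^2/4$. So $\|\xi_t-\xi_t^\circ\|_\infty\le h^2$.

Since $h'=Mh/x\ge h$ and $(hq)'=h'(q+z)$, there are numbers $|\alpha_1|,\dots,|\alpha_4|\le h$ with
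$$d^*_{T,1}=h(1+\alpha_1),\quad d^*_{T,2}=h(q+\alpha_2),\quad\xi_{T,1}=h'(1+\alpha_3),\quad\xi_{T,2}=h'(q+z+\alpha_4).$$
Substituting into (5) gives
$$\Psi'=\delta h^2h'\big[\,2(1+\alpha_1)(q+\alpha_2)(1+\alpha_3)+(1+\alpha_1)^2(q+z+\alpha_4)\,\big].$$
The bracket differs from $3q+z$ by at most $14h+7h+3h|z|\le22h$. So $\Psi'=\kappa(q+E)$, where
$$0<\kappa=3\delta h^2h'\le M\delta^M\le2^{-M},\qquad|E-z/3|\le8h\le2^{-M}.$$
The bounds in part 2 follow from (1) and $M\ge2^{L+4}$, together with $z=0$ when $q$ is constant.

**Step 4: A pairwise game.** Let $\Phi_0$ be the quadratic form obtained by setting $\delta=0$. The difference $\Phi_\delta-\Phi_0$ is a sum of one polynomial per block, in that block's efforts. These polynomials have only monomials of degrees two to four, with coefficients $O(\delta)$.

For each block, and each multiset of one to four of its players, add an *assistant* $j$. Let $\ell_j(u)\in[0,1]$ be the average effort over that multiset. A block has at most nine players, so it receives at most $10^4$ assistants. Applying the polarization identity
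$$y_1\cdots y_n=\frac1{n!}\sum_{\emptyset\ne S\subseteq[n]}(-1)^{n-|S|}\Big(\sum_{i\in S}y_i\Big)^n$$
to each monomial, we obtain
$$\Phi_\delta(u)-\Phi_0(u)=\sum_j\pi_j(\ell_j(u)). \tag{6}$$
Each $\pi_j$ is a univariate polynomial with terms of degrees two to four and coefficients $O(\delta)$.

Next consider the mixed coefficients of $\Phi_0$. We have $-\frac12\|d_t\|_2^2=\frac32m_t^2-\frac12\sum_{i\in\text{cell }t}u_i^2$, and the terms in the means subtract at most $m_t^2$. So two players in one cell have coefficient at least $1/9$. Two players in neighboring cells have coefficient $\omega/9$. The leader has coefficient $\omega/3$ with each player of cell $0$. Thus every pair in a common block has coefficient at least $\omega/9$, and all other pairs have coefficient zero.

Set $\mu=10^{-5}\omega^2$, and define $\gamma_{ii'}$ and $k_i$ for core players by
$$\Phi_0(u)-\frac\mu2\sum_j\ell_j(u)^2=\sum_{i<i'}\gamma_{ii'}u_iu_{i'}-\frac12\sum_ik_iu_i^2. \tag{7}$$
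The subtraction affects only pairs in a common block, and lowers their coefficient by at most $\mu\cdot10^4(\Delta+1)=\omega/10$. Hence all $\gamma_{ii'}\ge0$. Also $k_0\ge\omega$.

Let $A_j(y)=y^2/2+\pi_j(y)/\mu$ and $k_j=\mu$. Then $A_j''=1+O(\delta)>0$ on $[0,1]$. Define the game by
$$F(s)=\sum_{i<i'}\gamma_{ii'}s_is_{i'}+\mu\sum_js_j\,\ell_j(s),$$
$$s_i(e,1)=e,\qquad c_i(e)=\theta_ik_ie^2/2\qquad\text{for core players},$$
$$s_j(e,1)=A_j'(e),\qquad c_j(e)=\theta_j\mu\big(eA_j'(e)-A_j(e)\big)\qquad\text{for assistants}.$$
For every player, set $s_i(e,0)=s_i(e,1)-\frac\varepsilon4e(1-e)$.

The function $F$ is multilinear and has nonnegative coefficients. Every interaction takes place within a block and its assistants, so the interaction graph has bounded degree. There are $\Theta(L)$ players, and the construction takes polynomial time.

**Step 5: The game is $\varepsilon$-mild.** For every player, $s_i(e,1)-e$ has coefficients $O(\delta)$ and no constant term. Likewise, $c_i(e)/(\theta_ik_i)-e^2/2$ has coefficients $O(\delta)$ and no constant or linear term. So contributions are increasing and vanish at zero, and costs are convex and strictly increasing. Conditions 1 and 2 of Definition 2.2 follow.

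The form $\Phi_0$ is nonpositive and vanishes at $\mathbf 1$, so $\nabla\Phi_0(\mathbf 1)=0$. Differentiating (7) at $\mathbf 1$ gives $k_i=\partial_iF(\mathbf 1)\ge\mu$ for core players. The same identity holds for assistants.

All contributions are at most $1+O(\delta)$, and they equal $1+O(\delta)$ at full effort. Hence, for any $\mathbf g$ and $\mathcal C$,
$$\frac{\partial^2U_i}{\partial e_i^2}\le\theta_ik_i\Big(\frac\varepsilon2-1+O(\delta)\Big)<0 .$$
Without GenAI and with $\mathcal C=\mathcal N$, the marginal utility of player $i$ at $\mathbf e=\mathbf 1$ is $\theta_ik_i(\varepsilon/4+O(\delta))>0$. So $\mathbf 1$ is a PNE, which is condition 3.

**Step 6: Best responses with GenAI.** By (7), the weighted potential $P=f-\sum_ic_i/\theta_i$ equals
$$P(\mathbf e)=\Phi_0(u)-\frac\mu2\sum_j\ell_j(u)^2+\mu\sum_j\Big[A_j(e_j)+A_j'(e_j)\big(\ell_j(u)-e_j\big)\Big].$$
The bracket is the tangent to the strictly convex function $A_j$ at $e_j$, evaluated at $\ell_j(u)$. It is uniquely maximized at $e_j=\ell_j(u)$, which is therefore assistant $j$'s best response. By (6), we get $P(\mathbf e)\le\Phi_\delta(u)$, with equality exactly when all assistants best respond. In that case, we also have $\partial P/\partial u_i=\partial\Phi_\delta/\partial u_i$ for every core player $i$.

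Utilities are concave in own effort, so best responses are characterized by first-order conditions. Hence all players other than the leader best respond if and only if $e_j=\ell_j(u)$ for all $j$, and $u$ satisfies the first-order conditions for maximizing $\Phi_\delta$ with $x$ fixed. By Step 2, the latter means $u=u(x)$. This defines $\mathbf e(x)$, whose entries lie in $[(1-6\delta)x,x]$. By (4), the leader's marginal utility there is $\theta_0\Psi'(x)$. We record that
$$P(\mathbf e)\le\Psi(e_0),\quad\text{with equality exactly when }\mathbf e=\mathbf e(e_0). \tag{8}$$

Finally, let $x\le x'$. Start from $\mathbf e(x)$, raise the leader's effort to $x'$, and iterate the other players' best responses. The profiles increase, and by uniqueness their limit is $\mathbf e(x')$. Hence $\mathbf e(x)\le\mathbf e(x')$. ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

**Lemma A.1.** From a 3-CNF formula with $n$ variables and $m$ clauses, one can construct a circuit with $|q|\le1$ on $[0,1]$ such that:

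- if the formula is satisfiable, then $q(x)\ge7/16$ for some $x\in[1-\varepsilon/2,1]$;
- otherwise, $q\le-7/16$ on $[0,1]$.

The circuit can have size $O(n+m)$ and fan-out two. Alternatively, it can have size $O(nm)$, with each gate reading only gates at most an absolute constant distance before it. Its coefficients come from a fixed finite set.

**Proof of Lemma A.1.** Let $\Lambda(y)=4y(1-y)$, which maps $[0,1]$ onto itself. We have $\Lambda([1-\varepsilon/2,1])\supseteq[0,\varepsilon]$ and $\Lambda([0,r])\supseteq[0,\min\{2r,1\}]$. So $\Lambda^p([1-\varepsilon/2,1])=[0,1]$ for $p=1+\lceil\log_2(1/\varepsilon)\rceil$.

Let $I_0=[0,1/16]$ and $I_1=[15/16,1]$. The map $\Lambda^2$ sends each of them onto $[0,735/1024]$, so $\Lambda^3$ sends each onto $[0,1]$. Set $y_i=\Lambda^{p+3(i-1)}(x)$. Given an assignment $\beta\in\{0,1\}^n$, choose preimages backwards from $i=n$. This gives an $x\in[1-\varepsilon/2,1]$ with $y_i\in I_{\beta_i}$ for all $i$.

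For clause $j$, let $\varphi_j$ be a product of three factors: $1-y_i$ for a positive occurrence of variable $i$, and $y_i$ for a negative one.

Fix a rational polynomial $S:[0,1]\to[0,1]$ with $S\le1/16$ on $[0,7/8]$ and $S\ge15/16$ on $[(15/16)^2,1]$. These two intervals are disjoint. So a sufficiently high Bernstein polynomial of the function that is $0$ on the first, $1$ on the second and linear in between will do. Define
$$Z_0=1,\qquad Z_j=S\big(Z_{j-1}(1-\varphi_j)\big),\qquad q=Z_m-\tfrac12 .$$

At an $x$ that encodes a satisfying assignment, every $\varphi_j\le1/16$. By induction, every $Z_j\ge15/16$.

If the formula is unsatisfiable, take any $x$ and round the $y_i$ at $1/2$. Some clause $j$ is violated, so $\varphi_j\ge1/8$. Then $Z_j\le1/16$, and the same holds for all later indices.

Direct evaluation takes $O(n+m)$ gates. For the alternative, recompute $y_i$ from $x$ at each occurrence, so that only a constant number of values must be kept at any time. Copy each of them after every operation. ∎

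**Proof of Theorem 3.2.** Apply Theorem 3.4 to the second circuit of Lemma A.1, with shares $1/(2N)$. Number the players in order of $t$, placing the assistants of block $t$ next to cell $t$. The bandwidth is then an absolute constant.

By Theorem 3.4, the PNEs are the profiles $\mathbf e(x)$ with $\Psi'(x)=0$, together with $\mathbf e(1)$ if $\Psi'(1)>0$.

If the formula is satisfiable, then $\Psi'(x^\circ)>0$ for some $x^\circ\ge1-\varepsilon/2$. Either $\Psi'$ vanishes in $(x^\circ,1]$, or $\Psi'(1)>0$. In both cases, some PNE has all efforts at least $(1-\varepsilon/2)^2\ge1-\varepsilon$, and so does $\sigma^\star$.

If the formula is unsatisfiable, then $\Psi'<0$ on $(0,1]$. The only PNE is $\mathbf e(0)=\mathbf 0$, where $F=0$. ∎

**Proof of Corollary 3.3.** Use the same games, and let $V=F(\mathbf 1)>0$. Without GenAI, the shared benefit is $(1+O(\delta))V$. With GenAI, it is zero in the Collapse case. In the Work case, it is at least $(1-O(\delta))(1-\varepsilon)^2V$, because $F$ is homogeneous of degree two. Since $(1-\varepsilon)^{-2}\le1+2.5\varepsilon$ and $\delta$ is sufficiently small, the ratio is at most $1+3\varepsilon$. ∎

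## B Proofs Omitted From Section 4

**Proof of Theorem 4.1.** *Part 1.* By concavity, $\mathbf e\in[0,1]^N$ is a PNE if and only if
$$e_j\,\partial_jU_j(\mathbf e)\ge0\quad\text{and}\quad(1-e_j)\,\partial_jU_j(\mathbf e)\le0\qquad\text{for all }j. \tag{9}$$
Also, $\sigma^\star_i\ge\tau$ if and only if some PNE has $e_i\ge\tau$. This is a system of $O(N)$ inequalities of degree at most six. Replace each inequality $p\ge0$ by $p-y^2=0$ with a new variable $y$, and sum the squares. We obtain one equation of degree at most twelve in $O(N)$ variables.

Renegar [19] decides the real feasibility of $m$ constraints of degree $d$ in $n$ variables in time $(md)^{O(n)}$ times a polynomial in the bit length. This gives the bound. For $\mathrm{OPT}$, try every coalition with total share at most one, and use the constraint $W\ge\tau$.

*Part 2.* Repeat the proof of Theorem 3.2 with the first circuit of Lemma A.1, so that $N=O(n+m)$. Under ETH, 3-SAT has no $2^{o(n+m)}$-time algorithm [14].

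*Part 3.* Suppose a program with $n$ operations computes the integer $Z$, so that $|Z|\le2^{2^n}$. Squaring $1/2$ repeatedly gives a circuit of size $L>n+2$ for the constant $q=(2Z-1)2^{-2^{n+2}}$. It satisfies $2^{-2^L}<|q|\le1$. By Theorem 3.4, $\Psi'$ has the sign of $q$ throughout $(0,1]$. So $Z>0$ gives Work, and $Z\le0$ gives Collapse. ∎

**Proof of Theorem 4.2.** For the upper bound, we use Theorem 1 of [15]. Let a compact set in $\mathbb R^n$, with $n\ge2$, be defined by $m$ weak polynomial inequalities. Suppose these polynomials and an objective polynomial have degree at most an even number $d$, and integer coefficients bounded by $R\ge2n+2m$. If the minimum of the objective is nonzero, then its absolute value is at least $(2^{4-n/2}Rd^n)^{-n2^nd^n}$.

Fix a player $i$, and let $\tau$ be the integer multiple of $\varepsilon$ in $(\sigma_i^\star,\sigma_i^\star+\varepsilon]$. Consider the pairs $(\mathbf e,\mathbf e')\in[0,1]^{2N}$ with $\mathbf e'=\mathrm{BR}(\mathbf e)$ and $e_i\ge\tau$. As in (9), they form a compact set defined by $O(N)$ inequalities of degree at most six. After clearing denominators, the coefficients have $O(B)$ bits.

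No PNE has $e_i\ge\tau$, so $\|\mathbf e-\mathbf e'\|_2^2$ is positive on this set. It is therefore at least $2^{-B\cdot2^{O(N)}}$. The iterates from $\mathbf 1$ decrease and stay above $\sigma^\star$. While $e_i\ge\tau$, each round lowers total effort by at least $2^{-B\cdot2^{O(N)}}$. Total effort starts at $N$, which proves the upper bound.

For the lower bound, apply Theorem 3.4, with shares $1/(2N)$, to a chain of $L$ gates with output $q=-1$. The only PNE is $\mathbf 0$. The leader's best response to $\mathbf e(x)$ is the projection of $x+\Psi'(x)/k_0$ onto $[0,1]$. Since $k_0\ge\omega$, it is at least $x-\nu$, where $\nu=2\cdot2^{-2^L}/\omega$.

Suppose the current profile is at least $\mathbf e(x)$, with $x\ge\nu$. After any set of players updates, the leader's effort is at least $x-\nu$, and every other effort is at least its value in $\mathbf e(x)$. The new profile is thus at least $\mathbf e(x-\nu)$.

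We start at $\mathbf 1\ge\mathbf e(1)$. For $\lfloor\varepsilon/(2\nu)\rfloor=2^{2^{\Omega(N)}}$ rounds, the profile therefore stays above $\mathbf e(1-\varepsilon/2)$, whose entries are at least $1-\varepsilon$. ∎

**Proof of Proposition 4.3.** The *pattern* of a profile records whether each effort is $0$, interior, or $1$. Suppose two distinct peaks have the same pattern. Then the line through them stays in the cube slightly beyond both. On this line, $P$ is a univariate polynomial with two strict local maxima, so its degree is at least four. Hence, in degree at most three, peaks have distinct patterns. Along an increasing chain, each coordinate of the pattern changes at most twice. This gives the bound $2N+1$.

For degree four, apply Theorem 3.4 to $q=1-2\Lambda^n(x)$, so that $N=\Theta(n)$. By Step 6, $P$ has degree at most four. Since $q(\sin^2\vartheta)=\cos(2^{n+1}\vartheta)$, the points $x_r=\sin^2(r\pi/2^{n+1})$ satisfy $q(x_r)=(-1)^r$.

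For each even $r$ with $2\le r\le2^n-2$, we get $\Psi'(x_r)>0>\Psi'(x_{r+1})$. So $\Psi$ has a local maximum $x$ between these points. It is strict, because $\Psi$ is analytic and not constant. By (8), the PNE $\mathbf e(x)$ is a peak. These $2^{n-1}-1$ peaks form a chain, since $\mathbf e(\cdot)$ is nondecreasing. ∎

## C Proofs Omitted From Section 5

**Proof of Theorem 5.1.** Let $\mathbf e$ be a PNE for a coalition $\mathcal C$. Excluded players exert zero effort, so the contributions are the same as in the grand coalition at $\mathbf e$. Hence $\mathbf e\le\mathrm{BR}(\mathbf e)$, and so $\mathbf e\le\sigma^\star(\mathbf 1,\mathcal N)$. If the leader is excluded, iterate best responses with her effort held at zero. This gives $\mathbf e\le\mathbf e(0)=\mathbf 0$.

With shares $1/(2N)$, it follows that $\mathrm{OPT}=0$ in the Collapse case and $\mathrm{OPT}>0$ in the Work case. Theorems 3.2 and 4.1 then give the last claim.

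For the first claim, take the games of Theorem 3.2 and let $\rho=\lambda/4$. Give the leader the share $1-\rho$, and split a total of $\rho^2$ equally among the others. Let $V=F(\mathbf 1)$, and then add the constant $\rho^2V$ to $F$. Costs scale with shares in our construction, so neither change affects best responses or mildness.

If the formula is unsatisfiable, every coalition has shared benefit $\rho^2V$. The empty coalition is optimal, and any coalition containing the leader gives at most $\rho\cdot\mathrm{OPT}<\lambda\cdot\mathrm{OPT}$.

If the formula is satisfiable, the grand coalition has shared benefit $f^\star\ge V/2$. It gives Principal $\rho(1-\rho)f^\star\ge\rho V/3$. A coalition without the leader gives at most $\rho^2V\le3\rho\cdot\mathrm{OPT}<\lambda\cdot\mathrm{OPT}$. A coalition with the leader gives at most $\rho f^\star$, so the grand coalition achieves at least $(1-\rho)\mathrm{OPT}$.

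The promise thus holds in both cases. A coalition that gives at least $\lambda\cdot\mathrm{OPT}$ contains the leader if and only if the formula is satisfiable. ∎
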